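# A transverse field can beat every temperature in the restoration of a smooth edge at strong coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the quantum and the thermal maximum posterior marginal (MPM) estimates of the Ising model of image restoration on pictures with one smooth edge. We work in the limit of infinite smoothing coupling with a known frame. The edge has length of order $L$ and curvature at most $1/L$, and the noise is Gaussian with standard deviation $L^{\kappa}$. We prove that one choice of hyper-parameters, independent of the picture and of the noise, lets the quantum estimate locate the edge to within $L^{\max\{0,(4\kappa-1)/3\}}$ pixels on average, up to logarithms. For $1/4<\kappa<1$ this is the minimax exponent. For $1/8<\kappa<1/2$ we construct a smooth picture on which the thermal estimate errs by at least $L^{(8\kappa-1)/9-o(1)}$ pixels at every temperature. The quantum estimate is then better by a power of $L$.

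## I. Introduction

In Bayesian image restoration, a black and white picture is inferred from a random field Ising model whose fields are the corrupted pixels [1,2]. The ground state gives the maximum a posteriori (MAP) estimate, and the signs of the local magnetizations give the MPM estimate. Inoue [3] added a transverse field and used the signs of the quantum magnetizations. He proved that this estimate never beats the best thermal one when the picture is drawn from the prior of the model.

Later comparisons point the same way. Otsubo et al. [4] found that quantum decoding of a mean-field code approaches the thermal optimum. Nishimura and Nishimori [5] found numerically that its best overlap on a ladder lies about one percent below the thermal one.

A sample of the Ising prior has rough edges, however, while the edges of real pictures are often smooth. Inoue remarked in passing that superposition might be useful near edges. This leads to our question: *on a smooth edge, can quantum fluctuation achieve an accuracy that no temperature achieves?*

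We show that it can, in the limit of strong smoothing where the picture is described by one interface. In a range of strong Gaussian noise the two kinds of fluctuation have different error exponents. We know of no earlier proof that a transverse field improves on the optimally tuned temperature in this model.

Several ingredients are known. The strong-coupling quantum interface is a chain of free fermions [6,7], and quantum fluctuation roughens interfaces less than thermal fluctuation does [8]. The minimax rate for smooth boundaries is classical [9], and Bayesian methods with specially designed priors nearly attain it [10]. Our point is that the transverse field attains it with the plain nearest neighbor model.

Section II defines the model and states the two theorems. Section III bounds the energy that an interface can gain from the noise. Sections IV and V treat the quantum and the thermal estimate. Section VI gives the minimax bound and discusses the scope of the results.

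## II. Basic idea and formulation

Consider an $n\times n$ picture $\xi_p=\pm1$, where $+1$ is black and $L=2n$ is a power of two. The output of the Gaussian channel is written as
$$\tau_p=\xi_p(1-sz_p),$$
with independent standard Gaussian $z_p$. The estimate of Ref. [3] is ${\rm sgn}\langle\hat\sigma^z_p\rangle$ in the state proportional to $e^{-\hat{\mathcal H}}$, where
$$\hat{\mathcal H}=-h\sum_p\tau_p\hat\sigma^z_p-\beta_m\sum_{\langle pp'\rangle}\hat\sigma^z_p\hat\sigma^z_{p'}-\Gamma\sum_p\hat\sigma^x_p .$$
We surround the picture by a fixed frame, black on the left and bottom and white on the right and top. We then let $\beta_m\to\infty$.

Every lattice line contains a broken bond. The surviving configurations have exactly one in each line, so their black pixels form a Young diagram. Rotate by $45^\circ$ and label pixel $(i,j)$ by $x=n+i-j$, $y=i+j-1-n$. The pixels with a given $x$ form a *column*. A configuration is now a path
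$$\eta(0)=\eta(L)=0,\qquad \eta(x+1)-\eta(x)=\pm1,$$
and $(x,y)$ is black when $y<\eta(x)$.

We call the original picture *smooth* if its black pixels are those with $y\le F(x)$, where
$$F\in C^2[0,L],\qquad F(0)=F(L)=0,\qquad |F''|\le 1/L .$$
Then $|F'|\le1/2$, so the picture is a path $g$ with $|g-F|\le1$. We shall use the examples
$$F(x)=\frac{\lambda^2}{L}\sum_{j=0}^{\lfloor L/\lambda\rfloor-1}\epsilon_j\,\varphi(x/\lambda-j),\qquad \epsilon_j\in\{0,1\},\tag{1}$$
where $\varphi(t)=\sin^4(\pi t)/40$ on $[0,1]$ and $\varphi=0$ elsewhere.

Put $u=(\eta-g)/2$. Let $D=\sum_x|u(x)|$ be the number of pixels on which $\eta$ and $g$ differ, and let $W$ be the sum of $z_p$ over these pixels. Compressing $\hat{\mathcal H}$ to the space of paths gives the limiting state
$$\rho\propto e^{-(V-\gamma A)/T},\qquad V=D-sW,\qquad T=\frac1{2h},\qquad\gamma=\frac{\Gamma}{2h}.\tag{2}$$
Here $A$ has matrix element 1 between paths that differ in one pixel, and 0 otherwise. At $T=0$ we take the ground state, which is almost surely unique. The thermal MPM estimate is the case $\gamma=0$, and the MAP estimate is $T=\gamma=0$.

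Let $e(g;T,\gamma)$ be the expected number of wrongly restored pixels divided by $L$. It is the mean displacement of the restored edge, and the overlap of Ref. [3] is $M=1-8e/L$.

**Theorem 1.** *In model (2), for every smooth picture $g$ and all $s>0$, $T\ge0$ and $0<\gamma\le L/7$,*
$$e(g;T,\gamma)\le C(\ln L)^3\Big[1+(s^4/\gamma)^{1/3}+T^2/\gamma\Big],$$
*where $C$ is an absolute constant.*

**Theorem 2.** *Fix $1/8<\kappa<1/2$ and let $s=L^\kappa$. There is a smooth picture $g_*$, depending only on $L$ and $\kappa$, such that in model (2), as $L\to\infty$,*
$$\inf_{T\ge0}e(g_*;T,0)\ge L^{(8\kappa-1)/9-o(1)},\qquad e(g_*;0,0)\ge L^{\kappa-o(1)} .$$

Take $h=1$ and $\Gamma=L/4$. Theorem 1 then gives the exponent $\max\{0,(4\kappa-1)/3\}$, which is smaller than $(8\kappa-1)/9$ throughout $1/8<\kappa<1/2$. For example, at $\kappa=1/4$ the errors on $g_*$ are as follows.

| Estimate | Displacement of the edge |
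|---|---|
| MAP | at least $L^{1/4-o(1)}$ |
| Thermal MPM, any temperature | at least $L^{1/9-o(1)}$ |
| Quantum MPM | at most $C(\ln L)^3$ |

The following heuristic is not used in the proofs. All paths have the same length, so the stiffness that averages out the noise must come from fluctuation. Temperature gives stiffness $T$, but it also spreads the interface over a width $T^{1/3}$, as for a walk with an area penalty [11]. The noise moves the median of this wide interface by about $sT^{-1/6}$, and the curvature moves it by about $T^{4/3}/L$. Balancing the two gives Theorem 2. A transverse field gives stiffness $\gamma$ with only logarithmic width.

Below, $\langle\cdot\rangle$ is the average in a state. The symbols $\mathbb E$ and $\mathbb P$ refer to the noise together with a path $\eta$ drawn from the diagonal of that state. We write $H$ for Shannon entropy and $I$ for mutual information. Constants $c,C>0$ may change from line to line, and $a\lesssim b$ means $a\le C(\ln L)^Cb$. We may assume that $L$ is large. For bookkeeping we extend the columns beyond the picture with independent noise, which does not change (2).

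## III. The energy gained from the noise

We use a dyadic decomposition, as is done for a classical curve in a Brownian potential [12]. Each scale is bounded by mutual information, following Refs. [13,14].

Take a window $[x_0,x_0+m]\subset[0,L]$, where $m$ is a power of two. Let $\eta$ be a random path on it, possibly correlated with $z$, with $|u|\le L$. In a window, $D$, $W$ and $V$ include only the columns $x_0\le x<x_0+m$. For powers of two $\ell\le m$, define
$$\Delta_\ell=\sum_{j=1}^{m/\ell}\big|u(x_0+j\ell)-u(x_0+(j-1)\ell)\big| .$$
Sums over $\ell$ always run over powers of two.

**Lemma 1.** *For every power of two $\ell_0\le m$,*
$$\mathbb EW\le\Big(2I(\eta;z)\sum_{\ell<\ell_0}\ell\,\mathbb E\Delta_\ell\Big)^{1/2}+C\sqrt{m\ln L}\,\Big(\sum_{\ell_0\le\ell<m}\sqrt{\mathbb E\Delta_\ell}+\sqrt{\mathbb E|u(x_0)|}\Big).$$

*Proof.* Let a vector $a$ be a function of a finite-valued variable $Y$. Under the product of the laws of $Y$ and $z$, the mean of $\exp(t\,a\cdot z-t^2|a|^2/2)$ is one. The variational formula for relative entropy therefore gives $t\,\mathbb E\,a\cdot z-t^2\mathbb E|a|^2/2\le I(Y;z)$. Optimizing over $t$,
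$$\mathbb E\,a\cdot z\le\big(2I(Y;z)\,\mathbb E|a|^2\big)^{1/2}.\tag{3}$$

The definition of $W$ makes sense for any integer function $u$, and $W(u)-W(u')=a\cdot z$ with $|a|^2=\|u-u'\|_1$. Let $u_\ell$ be constant on each block of length $\ell$, equal to the value of $u$ at its left end. Then $u_1=u$ and
$$\|u_\ell-u_{2\ell}\|_1\le\ell\Delta_\ell .\tag{4}$$
Write
$$W(u)=[W(u)-W(u_{\ell_0})]+\sum_{\ell_0\le\ell<m}[W(u_\ell)-W(u_{2\ell})]+W(u_m).$$
Apply (3) to the first term with $Y=\eta$. Apply it to the others with $Y=u_\ell$, using $I(u_\ell;z)\le H(u_\ell)\le(m/\ell)\ln(2L+1)$. ∎

## IV. The quantum estimate

We construct a Fermi sea whose density follows the slope of the true edge. The number of excitations above this sea will control both the increments of the path and its information about the noise.

### A. The Fermi sea of a smooth edge

Let $n_j=1$ if step $j$ of $\eta$ goes up, and $n_j=0$ otherwise. Under the Jordan–Wigner transformation, $A$ is nearest neighbor hopping of $L/2$ fermions on $L$ sites [6,7]. Set
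$$\bar n_j=\tfrac12\big(1+F(j)-F(j-1)\big),\qquad v_j=2\cos(\pi\bar n_j),\qquad K=-A+\sum_jv_jn_j .$$
Then $|v_j|\le\sqrt2$ and $|v_{j+1}-v_j|\le\pi/L$. Summation by parts gives
$$-A=K+U+{\rm const},\qquad U=\sum_{x=1}^{L-1}(v_{x+1}-v_x)u(x),\qquad \gamma|U|\le D/2 .\tag{5}$$

Let $\mathsf K$ be the one-particle matrix of $K$, and let $\mathsf K_J$ be its restriction to an interval $J$ of $m$ sites. For $|E|\le1/2$, define $k_j(E)\in(0,\pi)$ by $2\cos k_j=v_j-E$. These numbers stay away from $0$ and $\pi$, and $k_j(0)=\pi\bar n_j$.

**Lemma 2.** *For $|E|\le1/2$, the number of eigenvalues of $\mathsf K_J$ below $E$ is $\pi^{-1}\sum_{j\in J}k_j(E)+O(1)$. A normalized eigenvector with eigenvalue in $[-1/2,1/2]$ satisfies $|\phi(j)|^2\le C/m$.*

*Proof.* This is the standard Prüfer argument. Label $J$ by $1,\dots,m$, and solve $\phi(j+1)=2\cos k_j\,\phi(j)-\phi(j-1)$ with $\phi(0)=0$, $\phi(1)=1$. Put $\zeta_j=\phi(j+1)-e^{-ik_j}\phi(j)$. Then ${\rm Im}\,\zeta_j=\phi(j)\sin k_j$, and $|\zeta_j|^2$ is comparable to $\phi(j)^2+\phi(j+1)^2$. Moreover,
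$$\zeta_j=e^{ik_j}\big[\zeta_{j-1}+(e^{-ik_{j-1}}-e^{-ik_j})\phi(j-1)\big]=e^{ik_j}\zeta_{j-1}\big(1+O(1/L)\big).$$
Hence $c\le|\zeta_j|\le C$, which proves the second claim.

The phase of $\zeta_j$ advances by $k_j+O(1/L)\in(0,\pi)$ per step. So $\phi$ changes sign $\pi^{-1}\sum k_j+O(1)$ times. By Sturm's theorem, the number of sign changes of $\phi(1),\dots,\phi(m+1)$ is the number of eigenvalues below $E$. ∎

It follows that for every $t>0$ there are at most $C(mt+1)$ eigenvalues in $[-t,t]$. The spectral measure at any site gives this interval mass at most $C(t+1/m)$.

Let $P$ project on the lowest $L/2$ eigenvectors of $\mathsf K$. Let $P_\ell$ be the negative spectral projection of the chain cut into blocks of length $\ell$. In the Hilbert–Schmidt norm we claim
$$\|P-P_\ell\|^2\le C(L/\ell)\ln L .\tag{6}$$
The logarithm is that of Anderson's orthogonality catastrophe [15].

First cut one interval of $2m$ sites at its middle bond $(j,j+1)$. Let $(E_a,\phi_a)$ and $(E'_b,\phi'_b)$ be the eigenpairs before and after the cut. The squared distance between the negative projections is the sum of $|\langle\phi_a,\phi'_b\rangle|^2$ over the pairs in which exactly one energy is negative. There are $O(1)$ indices $a$ with $|E_a|\le1/m$, and they contribute $O(1)$. For the other pairs,
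$$|\langle\phi_a,\phi'_b\rangle|=\frac{|\phi_a(j)\phi'_b(j+1)+\phi_a(j+1)\phi'_b(j)|}{|E_a|+|E'_b|}.$$
By the bound on spectral measures, each shell $t\le|E_a|+|E'_b|<2t$ with $t\ge1/m$ contributes $O(1)$. One cut therefore costs at most $C\ln L$.

Different blocks are orthogonal, so $\|P_{2\ell}-P_\ell\|^2\le C(L/\ell)\ln L$. Also $\|P-P_L\|^2=O(1)$ by Lemma 2, since $\sum_j\bar n_j=L/2$. Summing the geometric series of norms proves (6).

### B. Counting excitations

Let $X$ be the number of holes in the range of $P$ plus the number of particles outside it. Define $X_\ell$ in the same way from $P_\ell$. A state with one-particle density matrix $0\le\mathsf N\le1$ has
$$\langle X\rangle=\|\mathsf N-P\|^2+{\rm Tr}\,\mathsf N(1-\mathsf N),$$
and similarly for $X_\ell$. Thus $\langle X_\ell\rangle\le2\langle X\rangle+2\|P-P_\ell\|^2$.

The increment of $u$ across a block is its particle number minus the number of up steps of $g$ there. By Lemma 2, the latter is the rank of $P_\ell$ on the block up to $O(1)$. In the occupation basis of the block eigenvectors, this gives $\Delta_\ell\le X_\ell+CL/\ell$. Hence every state satisfies
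$$\langle\Delta_\ell\rangle\le2\langle X\rangle+C(L/\ell)\ln L .\tag{7}$$
The Fermi sea $\Phi$, which fills $P$, has $X=0$. By (4) and (7),
$$\langle D\rangle_\Phi\le CL(\ln L)^2 .\tag{8}$$

Let $K_0$ be the energy of $\Phi$, and let $E_F$ be its highest occupied level. Since $dk_j/dE\ge1/2$, Lemma 2 gives $|E_F|\le C/L$. With $L/2$ particles, $K-K_0$ is the sum of $|E_a-E_F|$ over the excitations. At most $C(Lt+1)$ levels lie within $t$ of $E_F$, so
$$X\le C(Lt+1)+(K-K_0)/t .$$
For the state (2), put $\nu=\mathbb E\langle X\rangle$ and $\mathcal E=\mathbb E\langle K-K_0\rangle$. Optimizing over $t$ gives
$$\nu+1\le C\big(1+\sqrt{L\mathcal E}\big).\tag{9}$$

Let $S$ denote von Neumann entropy, and let $\bar\rho=\mathbb E\rho$. Holevo's theorem [16] states that the outcome of any fixed measurement of $\rho$ has mutual information at most $S(\bar\rho)$ with $z$. By concavity, also $\mathbb ES(\rho)\le S(\bar\rho)$. The operator $X$ does not depend on $z$, and ${\rm Tr}\,L^{-X}\le(1+1/L)^L$. The Gibbs variational principle then gives
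$$\max\{I(\eta;z),\ \mathbb ES(\rho)\}\le S(\bar\rho)\le\nu\ln L+1 .\tag{10}$$

### C. Proof of Theorem 1

Use Lemma 1 with $m=L$, and let $\ell_0$ be the smallest power of two that is at least $L/(\nu+1)$. By (7), $\ell\,\mathbb E\Delta_\ell\le CL\ln L$ for $\ell<\ell_0$, and $\mathbb E\Delta_\ell\le C(\nu+1)\ln L$ for $\ell\ge\ell_0$. With (10) we obtain
$$\mathbb EW\le C(\ln L)^2\sqrt{L(\nu+1)} .\tag{11}$$

The state $\rho$ minimizes $\langle V-\gamma A\rangle-TS$. Compare it with $\Phi$, which is independent of the noise and so has $\mathbb E\langle W\rangle_\Phi=0$. By (5),
$$\gamma\mathcal E+\tfrac12\mathbb ED\le\tfrac32\langle D\rangle_\Phi+s\,\mathbb EW+T\,\mathbb ES(\rho).$$
By (8)–(11), the right side is at most
$$C(\ln L)^2\big[L+sL^{1/2}+sL^{3/4}\mathcal E^{1/4}\big]+CT\ln L\,\big[1+\sqrt{L\mathcal E}\big].$$
Young's inequality absorbs the two terms containing $\mathcal E$ into $\gamma\mathcal E$. This leaves
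$$\mathbb ED\le C(\ln L)^3\big[L+sL^{1/2}+L(s^4/\gamma)^{1/3}+T+LT^2/\gamma\big].$$
Since $\gamma\le L$, the terms $sL^{1/2}$ and $T$ are bounded by the sum of the other three.

A wrongly restored pixel has the wrong color with probability at least $1/2$ in $\rho$. Hence $Le\le2\,\mathbb ED$, and the theorem follows. ∎

## V. The thermal estimate

Now $\gamma=0$, and the state is the measure $\mu\propto e^{-V/T}$ on paths. We prove bounds uniform in $T>0$. They extend to $T=0$, because the estimate converges almost surely to the unique minimizer of $V$. Put
$$\omega=e^{\sqrt{\ln L}},\qquad T_*=(sL)^{2/3},\qquad d_*=sT_*^{-1/6}=T_*^{4/3}/L=L^{(8\kappa-1)/9}.$$
Then $s^2\le T_*\le L$. The factor $\omega$ is $L^{o(1)}$, but it exceeds every power of $\ln L$.

Define $g_*$ by (1), with $\lambda=\lfloor T_*^{2/3}/\omega^5\rfloor$ and with $\epsilon_j$ alternating between 0 and 1. Its bumps have height
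$$r=\lambda^2/(40L)\sim d_*/(40\omega^{10}).$$

### A. The straight edge

Let $g_0$ be the picture that is black for $y\le0$, and let $g_0'$ be black for $y<0$. Thus $g_0'\le g_0\le g_*$. We couple their data by using the same additive noise.

The paths form a distributive lattice, and $V$ is a sum over columns. By the FKG inequality [17], increasing events are therefore positively correlated under $\mu$. In particular, *raising the data raises the probability of every increasing event*.

Reflection in $y=0$, with the colors exchanged, maps $g_0$ to $g'_0$. Combining this with monotonicity gives two facts.

(a) For $g_0$ and $y>0$, the pixel $(x,y)$ is at least as likely to be wrongly restored as $(x,-y)$.

(b) For $g_0$, the event $\mu(\eta(x)\ge0)\ge1/2$ is at least as likely as the event $\mu(\eta(x)\le0)\ge1/2$. One of them always occurs, so the first has probability at least $1/2$. For $g'_0$, the second has probability at least $1/2$.

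Until Sec. V D, the symbols $\mu,D,W$ refer to $g_0$.

Consider a random path on a window of length $m\ge4$ as in Sec. III, with $\eta(x_0)$ determined by $z$. Define
$$Q=m\ln2-H(\eta\,|\,z),\qquad\theta=\sqrt{(Q+1)/m}\le1 .$$
Let $b_x$ be the mean of $\eta(x+1)-\eta(x)$, given $z$ and the path up to $x$. The chain rule for entropy and Pinsker's inequality give $Q\ge\frac12\sum_x\mathbb Eb_x^2$, so
$$\sum_x\mathbb E|b_x|\le2m\theta .\tag{12}$$

Subtracting these drifts from $\eta$ leaves a martingale whose steps have variance at most one. Hence $\mathbb E\Delta_\ell\le C(m\theta+m/\sqrt\ell)$. Also $I(\eta;z)\le Q+\ln(2L+1)\lesssim m\theta^2$. Lemma 1, with $\theta^{-2}/2<\ell_0\le\theta^{-2}$, now gives
$$\mathbb EW\lesssim m\sqrt\theta+\sqrt{m\,\mathbb E|u(x_0)|}.\tag{13}$$

Apply this to $\mu$ on $[0,L]$, for $T\le C_1L^{3/2}$. The constant $C_1$ is fixed in Sec. V D. We claim
$$\theta\lesssim T^{-1/3}+(s/T)^{2/3}.\tag{14}$$
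This is trivial for $T<1$. Otherwise, let $\ell$ be the largest power of two not exceeding $\min(L,2T^{2/3})$. Use a trial measure made of independent uniform bridges of length $\ell$ from height 0 to height 0. It has $Q\lesssim L/\ell$, $\langle D\rangle\le CL\sqrt\ell$ and $\mathbb EW=0$. The variational principle for $\mu$ and (13) give $T\theta^2\lesssim T^{1/3}+s\sqrt\theta$, which implies (14).

### B. Low temperature

Suppose $T\le s^2/\omega^3$. Put
$$G=\min\{s,(s^4/T)^{1/3}\}\ge s^{2/3},$$
and let $w$ be an even integer with $w\sim G/\omega^2$. We first prove that
$$\mathbb ED\ge\varepsilon Lw\tag{15}$$
for a small absolute $\varepsilon>0$. The argument is in the spirit of Aizenman and Wehr [18]. We reflect the data in one window and reconnect the path in two adjacent windows.

*Cost of reconnecting.* Let $m$ be the largest power of two not exceeding $s^2/(G\omega)$. Then $w=o(m)$ and $m=o(L)$. For a window $J$ of length $m$, let $Z_J(a,b)$ be $2^{-m}\sum e^{-V/T}$, summed over paths from height $a$ to height $b$. Let $\Omega_J$ be the maximum minus the minimum of $T\ln Z_J(a,b)$ over $|a|,|b|\le2w$ of the proper parity. We show that
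$$\mathbb E\Omega_J=o(s^2).\tag{16}$$

For the maximum, choose the maximizing $(a,b)$ as a function of $z$, and draw $\eta$ from the corresponding Gibbs measure. By (13),
$$\mathbb E\max T\ln Z_J=s\,\mathbb EW-\mathbb ED-TQ\lesssim T+mG+s\sqrt{mw}.$$
Here we used $Q=m\theta^2-1$ and maximized over $\theta\le1$.

For the minimum, use the uniform bridge from $a$ to $b$ as a trial measure. It has $Q\le C(w^2/m+\ln m)$ and $\langle D\rangle\le D_1:=Cm(w+\sqrt m)$. Its $\langle W\rangle$ is a centered Gaussian of variance at most $D_1$. There are at most $L^2$ pairs $(a,b)$, so
$$-\mathbb E\min T\ln Z_J\lesssim T+Tw^2/m+D_1+s\sqrt{D_1}.$$

Since $TG^3\le s^4$ and $G\ge s^{2/3}$, each of $T$, $mG$, $Tw^2/m$ and $D_1$ is at most $Cs^2/\omega$. This proves (16).

*Reflection.* Take $x_1=x_0+m$, $x_2=x_1+\lceil\varepsilon^2s^2/w\rceil$ and $x_3=x_2+m$, so that $x_3-x_0=o(L)$. Let
$$B=\{(x,y):x_1\le x<x_2,\ 0<y<w\},\qquad |B|\sim\varepsilon^2s^2/2 .$$
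Let $N_B$ count the black pixels of $\eta$ in $B$. Let $\mathcal G$ be the event that $|\eta(x_i)|\le w$ for $i=0,\dots,3$. Let $\Omega$ be the sum of $\Omega_J$ over $[x_0,x_1]$ and $[x_2,x_3]$.

For arbitrary data $\tau$, let $V_\tau(\eta)$ be the sum of $\xi_p\tau_p$ over the pixels where $\eta$ differs from $g_0$. Put $\Psi(\tau)=T\ln\sum_\eta e^{-V_\tau/T}$ and $\tau(B)=\sum_{p\in B}\tau_p$.

Define $(R\tau)_{x,y}=-\tau_{x,w-y}$ for $x_1\le x<x_2$, leaving the other columns unchanged. Then $R\xi=\xi+2\cdot1_B$. On these columns, the energy of $w-\eta$ for the data $R\tau$ equals $V_\tau(\eta)+\tau(B)$. Decompose the partition functions according to the four heights $\eta(x_i)$, and reflect the middle two. This gives
$$\Psi(R\tau)\ge\Psi(\tau)-\tau(B)-\Omega+T\ln\mu_\tau(\mathcal G).\tag{17}$$

The map $\tau\mapsto\tau'=R\tau-2\cdot1_B$ is an involution. It preserves the law of the data and the value of $\Omega$, and $\tau(B)+\tau'(B)=-2|B|$. Let $a(\tau)$ be the mean of $N_B$ for the data $\tau+2\cdot1_B$. Jensen's inequality gives $\Psi(R\tau)\le\Psi(\tau')+2a(\tau')$. Adding (17) for $\tau$ and for $\tau'$, we find
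$$2|B|\le2a(\tau)+2a(\tau')+2\Omega-T\ln\big[\mu_\tau(\mathcal G)\mu_{\tau'}(\mathcal G)\big].\tag{18}$$

Suppose (15) fails. Averaging over $x_0\in[0,L/2]$, we find a position with $\mathbb EN_B\le C\varepsilon|B|$ and $\mathbb P(\mathcal G^c)\le C\varepsilon$. A deterministic shift $\delta$ of the data changes their law by at most $\|\delta\|_2/(2s)$ in total variation. For $\delta=2\cdot1_B$ this is at most $\varepsilon$, so $\mathbb Ea(\tau)\le C\varepsilon|B|$.

Take $\varepsilon$ small and $L$ large. By Markov's inequality and (16), with positive probability $a(\tau)$, $a(\tau')$ and $\Omega$ are all at most $|B|/8$, while both probabilities of $\mathcal G$ are at least $1/2$. This contradicts (18), because $T=o(|B|)$. Hence (15) holds.

*From the sample to the estimate.* Let $q_p$ be the $\mu$-probability that pixel $p$ has the wrong color. Gaussian integration by parts, followed by (13) and (14), gives
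$$\sum_p\mathbb E\,q_p(1-q_p)=\frac Ts\,\mathbb EW\lesssim\frac{T}{s^2}\,LG\le\frac{LG}{\omega^3}.$$
The left side is thus $o(Lw)$. Since $1_{\{q>1/2\}}\ge q-2q(1-q)$, the estimate for $g_0$ has at least $\varepsilon Lw/2$ wrong pixels on average.

By (a), on average at least $\varepsilon Lw/4-L$ pixels with $y>0$ are restored as black. By monotonicity they remain black for the data of $g_*$. Only $O(Lr)$ of them are black in $g_*$, and $r=o(w)$ because $(8\kappa-1)/9<2\kappa/3$. We conclude that
$$e(g_*;T,0)\ge cG/\omega^2\qquad(T\le s^2/\omega^3).\tag{19}$$

### C. Intermediate temperature

Suppose $s^2/\omega^3\le T\le C_1L^{3/2}$, and now put $w=\lfloor T^{1/3}/\omega^2\rfloor$. Then $w^2=o(L)$, and (14) gives $w\theta\to0$. We show that a small change of the data moves the median of the interface.

For every integer $y$,
$$|\eta(x+1)-y|-|\eta(x)-y|=1_{\{\eta(x)=y\}}+{\rm sgn}(\eta(x)-y)\,[\eta(x+1)-\eta(x)],$$
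where ${\rm sgn}\,0=0$. The left side sums to zero over $x$. Thus (12) yields
$$\sum_{x=0}^{L-1}\mathbb P(\eta(x)=y)\le2L\theta .\tag{20}$$

Choose $x$ uniformly among the columns in $[L/8,L/2]$ where the function $F$ of $g_*$ vanishes. There are at least $L/8$ of them. For an integer $2\le d\le w$, call the pair $(x,\tau)$ *good* if

1. $\mu(\eta(x)\ge0)\ge1/2$;
2. $\mu(|\eta(x)|\le d)\le d/w$;
3. $\mu\big(|\eta|>w\text{ throughout }[x,x+w^2]\big)\ge0.99$.

Condition 1 has probability at least $1/2$ by (b). Condition 2 fails with probability at most $Cw\theta$, by (20) and Markov's inequality.

For condition 3, Doob's inequality and (12) give
$$\mathbb E\max_{0\le j\le w^2}|\eta(x+j)-\eta(x)|\le2w+C\theta w^2\le3w .$$
Together with (20), this shows that the path meets $[-w,w]$ in the window with probability at most $Ctw\theta+3/t$, for any $t\ge1$. With $t=(w\theta)^{-1/2}$ this tends to zero. Hence the pair is good with probability at least $0.4$.

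**Lemma 3.** *Let $(x,\tau)$ be good. Let $\delta\ge0$ be supported on the pixels of $B_x=[x,x+w^2]\times[-w,w]$, with $\sum_p\delta_p\ge5dT/w$. For any data at least $\tau+\delta$, all pixels $(x,y)$ with $0<y\le d$ are restored as black.*

*Proof.* Put $\alpha=\sum_p\delta_p/T$. Adding $\delta$ reweights $\mu$ by $e^Y$, where $TY$ is the sum of $\delta_p$ over the black pixels. Thus $0\le Y\le\alpha$.

Paths that stay above $B_x$ have $Y=\alpha$ and $\eta(x)>d$. By conditions 1 and 3 their mass is at least $0.49$. Paths that stay below $B_x$ have $Y=0$, and the remaining paths have mass at most $0.01$. Also $\mu(\eta(x)>d)\ge1/2-d/w$. Therefore
$$\big\langle e^Y(2\cdot1_{\{\eta(x)>d\}}-1)\big\rangle\ge-2d/w+0.48\,(e^\alpha-1)>0 .$$
So $\eta(x)>d$ has probability greater than $1/2$ for the data $\tau+\delta$. Monotonicity extends this to larger data. ∎

There are at least $d/3$ such pixels, and they are white in $g_*$. We use the lemma in two ways.

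*The noise supplies $\delta$ when $T\le T_*$.* Take $d=\lfloor csw^{5/2}/T\rfloor$. It is at most $w$, and it has order $sT^{-1/6}/\omega^5\ge d_*/\omega^5$. Let $\delta$ be constant on $B_x$, with sum $5dT/w$. Since $|B_x|$ has order $w^3$, a small $c$ ensures $\|\delta\|_2\le s/5$.

The laws of $\tau$ and $\tau+\delta$ then differ by at most $0.1$ in total variation. So the pixels of the lemma are restored as black with probability at least $0.3$, even for the unshifted data of $g_0$. By monotonicity the same holds for $g_*$.

*The bumps supply $\delta$ when $T\ge T_*$.* Here $\lambda=o(w^2)$ and $r\le w$. Thus $B_x$ contains at least $cw^2r$ pixels that are black in $g_*$ and white in $g_0$. On each of them, the data of $g_*$ exceed those of $g_0$ by 2. The lemma applies with $d=\lfloor c'rw^3/T\rfloor$, which has order $r/\omega^6$.

In both cases $e\ge cd$, and we obtain
$$e(g_*;T,0)\ge c\,d_*/\omega^{16}\qquad(s^2/\omega^3\le T\le C_1L^{3/2}).\tag{21}$$

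### D. High temperature

Suppose $T\ge C_1L^{3/2}$ with $C_1\ge1$. The constants $c,C$ in this subsection do not depend on $C_1$. We now use the data of $g'_0$, and we write $\mu_0$ for the uniform measure on paths.

Fix one of the at least $cL$ columns $x\in[L/4,3L/4]$ where $g_*$ has $F(x)\ge r/2$. Let $\mathcal S=\{0<\eta(x)<r/4\}$. Since $1\ll r\ll\sqrt L$, elementary estimates for the bridge give
$$\mu_0(\mathcal S)\ge cr/\sqrt L,\qquad \mu_0(D\,|\,\mathcal S)\le CL^{3/2}.$$

The variable $\mu_0(W|\mathcal S)$ is a centered Gaussian of variance at most $CL^{3/2}$, and $s\le\sqrt L$. Hence $\mu_0(V|\mathcal S)\le CL^{3/2}$ with probability at least $0.9$. Also
$$\mathbb E\,\mu_0(e^{-V/T})=\mu_0\big(e^{-D/T+s^2D/2T^2}\big)\le1,$$
so $\mu_0(e^{-V/T})\le10$ with probability at least $0.9$. On both events, Jensen's inequality gives $\mu(\mathcal S)\ge cr/\sqrt L$. By (b), with probability at least $0.3$,
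$$\mu(\eta(x)<r/4)\ge\tfrac12+cr/\sqrt L .$$

The pictures $g_*$ and $g'_0$ differ in at most $CLr$ pixels. Passing to the data of $g_*$ therefore multiplies this probability by at least
$$e^{-CLr/T}\ge e^{-Cr/(C_1\sqrt L)}.$$
We fix $C_1$ so large that the probability stays above $1/2$. The pixels $(x,y)$ with $r/4\le y\le r/2$ are then restored as white, although they are black in $g_*$. Thus
$$e(g_*;T,0)\ge cr\qquad(T\ge C_1L^{3/2}).\tag{22}$$

Equations (19), (21) and (22) prove the first claim of Theorem 2. The second follows from (19) as $T\to0$, where $G=s$. ∎

## VI. Summary and discussion

We have compared the two kinds of fluctuation for a single interface at infinite smoothing coupling. For noise $L^\kappa$ with $1/8<\kappa<1/2$, there is a smooth picture on which the quantum estimate beats the thermal estimate by a power of $L$. This holds even if the temperature is chosen with knowledge of the picture. The inequality of Ref. [3] is not violated, since here it concerns pictures drawn uniformly from the set of paths, and those are rough.

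For $1/4<\kappa<1$, no method improves the exponent of Theorem 1 at $\gamma=L/8$. We recall the standard argument [9]. In (1), take $\lambda=(s^2L)^{1/3}$, and let the $\epsilon_j$ be independent fair bits. Each bump contains a number of pixels of order $\lambda^3/L=s^2$. Switching it on shifts the data by $O(1)$ standard deviations. Any estimate therefore errs on each of its pixels with probability at least $c$. There are $\lfloor L/\lambda\rfloor$ bumps, so some smooth picture has
$$e\ge cs^2/\lambda=c\,(s^4/L)^{1/3}.$$

Theorem 1 also gives a precise form, for this problem, to the tolerance of hyper-parameters observed in Ref. [3]. The same bound holds up to a constant for all $L/100\le\gamma\le L/7$ and $0\le T\le\sqrt L$, with no knowledge of $s$.

Its proof uses only that the $z_p$ are independent and centered, with $\mathbb Ee^{tz_p}\le e^{t^2/2}$. It therefore covers the binary symmetric channel with flip probability $p_\tau<1/2$. One divides the data by $1-2p_\tau$ and sets $s=1/(1-2p_\tau)$.

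Theorem 2 is proved only for the Gaussian channel and for $\beta_m=\infty$. We expect the same obstruction for a tilted edge at finite $\beta_m$, but we have not proved it. Nor have we proved a matching upper bound for the thermal exponent. Finally, the advantage is one of statistical accuracy within the model (2). We make no claim of a computational speedup, and classical methods with other priors reach the same rate.
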